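# Which Classifier Does dlADMM Learn? From Cross-Entropy to a Squared Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dlADMM algorithm of Wang, Li and Zhao trains a Graph Convolutional Network (GCN) through an unregularized relaxation of the cross-entropy problem. We determine which classifier it returns when no network fits the labels, for two-layer binary GCNs of any width. Once the relaxed objective beats the zero predictor, it converges to zero and the output weights diverge. For overlapping classes, the objective after $k$ iterations is $\Theta(\log k/\sqrt k)$. The network itself, divided by a factor of order $\log k$, optimizes a different loss: a squared hinge loss measured through the graph. It approaches the global minimizers of that loss for linear activations. It is asymptotically stationary for ReLU when the first-layer subproblem is solved to stationarity. No choice of penalty weight removes this effect. On an explicit graph with two wrong labels, the cross-entropy minimizer classifies every node correctly, while linear dlADMM started from that minimizer eventually misclassifies every node.

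## 1 Introduction

The dlADMM algorithm [1], [2] replaces the hidden layers of a network by free variables and ties them to the weights by a quadratic penalty. It enforces the last layer with a multiplier and sweeps through the variables backward and then forward. Its convergence theorem assumes a coercive objective. The GCN problem in [1] has no regularizer and is not coercive, which leaves three questions.

**1. Where do the iterates go?** Without coercivity, they need not have a limit point. **2. Which classifier do the weights define?** The network is evaluated without the free variables, so a small relaxed objective need not make it accurate. **3. How fast does the objective decrease?** The $o(1/k)$ rate in [1] concerns the smallest squared step so far, rather than the objective.

The answers come from one observation. Shrinking the hidden layer and enlarging the output weights leaves the network unchanged but makes violations of the layer equation cheaper. The algorithm drifts in this direction forever. Eventually the weights only minimize the violation needed to give every labeled node a large margin. Our contributions are as follows.

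- We prove that the objective converges either to zero or to the loss of the zero predictor, without assuming bounded iterates. A weaker dichotomy holds for ReLU Multi-Layer Perceptrons (MLPs) of any depth.
- We identify the loss that the returned GCN optimizes on non-separable data. It does not depend on either penalty parameter.
- We give matching upper and lower bounds on the objective at the last iterate.
- We construct a graph on which the change of loss reverses every prediction.

Section 2 reviews earlier work, Section 3 specifies the algorithm, and Section 4 analyzes it. Section 5 gives the example and Section 6 concludes. The remaining proofs are in the supplementary materials.

## 2 Related Work

**Alternating minimization for deep learning:** Penalized auxiliary variables were introduced in [3], and Taylor et al. [4] added a multiplier for the last layer. The analyses in [1], [2], [5], [6] concern convergence to critical points along bounded trajectories. Akiyama [7] proves that a block coordinate method reaches global minima when the inputs are linearly independent, so that the labels can be fitted. Our main theorem concerns labels that cannot be fitted. Our descent estimate follows the standard argument of [1], [8].

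**Distortion caused by the relaxation:** Gu et al. [9] use the homogeneity of ReLU to trade penalty weights against layer scales. The same rescaling underlies our Property 2. Liu et al. [10] observe numerically that the penalized least-squares loss can keep falling while the true error stays large, and they propose adaptive weights as a remedy. Zach and Estellers [11] find that lifted training favors linear behavior. Innocenti et al. [12] show that eliminating the hidden variables of a linear predictive coding network gives a rescaled square loss. These are the closest results we know, and they do not identify a limiting classifier.

**Implicit bias of gradient descent:** On separable data, gradient descent is biased toward margin maximization [13], [15]. For linear predictors on non-separable data, it still minimizes the logistic risk [14]. We show that dlADMM can make this risk diverge. Our use of a normalized objective and approximate optimality conditions is inspired by Lyu and Li [15].

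## 3 The dlADMM Algorithm

### 3.1 The GCN Problem

Let $A\in\mathbb R^{N\times N}$ be the symmetrically normalized adjacency matrix of a graph with self-loops added. Let $X\in\mathbb R^{N\times d}$ contain the features, and put $M=AX$. A set $S$ of $n$ nodes has labels $y_i\in\{\pm1\}$. The risk is
$$R(z)=\sum_{i\in S}\ell(y_iz_i),\qquad \ell(x)=\log(1+e^{-x}),$$
and $\nabla R$ has Lipschitz constant $H=1/4$. The activation is $f(x)=\max(x,\alpha x)$ with $\alpha\in[0,1]$, which includes ReLU and the identity. For $W\in\mathbb R^{d\times m}$ and $v\in\mathbb R^m$, we call $h=f(MW)v$ the *output*. The logits are $Ah$. Matrix norms are Frobenius norms.

**Problem 1 (Training).** Minimize $R(Af(MW)v)$.

**Problem 2 (Relaxation in [1]).** For $\mu>0$, minimize $R(z)+\frac\mu2\|Z-f(MW)\|^2$ subject to $z=AZv$.

Let $B$ have rows $y_iA_i$ for $i\in S$, so that $Bh$ lists the margins. Define
$$\mathcal P=\{x:Bx\ge\mathbf 1\},\qquad J(h)=\tfrac12\operatorname{dist}(h,\mathcal P)^2 .$$

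**Problem 3 (Graph squared hinge).** Minimize $J(f(MW)v)$.

When $\mathcal P\neq\emptyset$, the function $J$ is convex and $\nabla J(h)=h-\Pi_{\mathcal P}h$, where $\Pi$ denotes projection. On a graph without edges, $J(h)=\frac12\sum_{i\in S}(1-y_ih_i)_+^2$.

We call the data *non-separable* if no output has all margins positive. We call them *overlapping* if every nonzero output has a negative margin. Overlapping data are non-separable.

### 3.2 The Updates

The augmented Lagrangian is
$$\mathcal L=R(z)+\tfrac\mu2\|Z-f(MW)\|^2+\langle u,z-AZv\rangle+\tfrac\rho2\|z-AZv\|^2 .$$
Iteration $k$ updates $z,v,Z,W$ in the backward sweep and $W,Z,v,z$ in the forward sweep. It then sets $u\leftarrow u+\rho(z-AZv)$. A bar marks the result of a backward update.

The $z$-updates minimize $\mathcal L$ exactly. The updates of $v$ and $Z$ are *accepted gradient steps*:
$$x'=x-\nabla_x\mathcal L/\tau,\qquad \mathcal L(x')\le\mathcal L(x)-\tfrac\tau2\|x'-x\|^2 .$$
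This is the quadratic majorization test used for backtracking in [1]. Every iteration ends with $u=-\nabla R(z)$. After discarding one iteration if necessary, we assume this also at $k=0$.

| Notation | Description |
|---|---|
| $\Phi=f(MW)$, $E=Z-\Phi$ | Hidden layer and its violation |
| $h=\Phi v$, $\zeta=Zv$ | True and relaxed outputs |
| $F=R(A\zeta)+\frac\mu2\lVert E\rVert^2$ | Relaxed objective |
| $\gamma_i=1/(1+e^{(B\zeta)_i})$, $g=-B^T\gamma$ | $g$ is the gradient of $R(A\zeta)$ in $\zeta$ |
| $s=\lVert v\rVert$, $r=1+\lVert Z\rVert$, $\omega=(1+s)r$ | Sizes of the variables |
| $\mathcal L_k$, $\Delta_k=\mathcal L_{k-1}-\mathcal L_k$ | Value of $\mathcal L$ and its decrease |

In the analysis, a quantity without an iteration index is evaluated at the end of iteration $k$. Constants $c,C>0$ may depend on the problem and the run, but not on $k$. We write $\asymp$ for equality up to such constants.

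## 4 Convergence Analysis

### 4.1 Assumptions

The following assumptions apply to all our GCN results.

**Assumption 1 (Step Parameters).** We have $\rho>2H$. The $v$-steps use $\tau\asymp1+\|Z\|^2$, and the $Z$-steps use $\tau\asymp1+\|v\|^2$.

The trial values for backtracking are left open in [1]. Trial values of these orders satisfy the assumption, because the block Lipschitz constants are of at most the same orders.

**Assumption 2 (First Layer).** One of the following holds.

- **(I)** $f$ is the identity, and the $W$-updates are accepted gradient steps with $\tau\asymp1$.
- **(II)** $\alpha$ is arbitrary. The backward $W$-update does not increase $\mathcal L$ and returns a stationary point of its subproblem: $M^T(D\circ(\bar Z-\Phi))=0$ for some $D\in\partial f(MW)$, taken entrywise. The forward update faces the same subproblem and keeps this point.

Case (I) is the GCN algorithm of [1]. Case (II) includes the exact $W$-minimization of the generic framework in [1].

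**Assumption 3 (Labels).** $\mathcal P\neq\emptyset$.

This condition does not involve the features. It holds for all labelings if the labeled rows of $A$ are independent, and it is necessary for $\inf F=0$. With $x_0=\Pi_{\mathcal P}0$, it gives
$$\|\gamma\|_1\le\langle\gamma,Bx_0\rangle\le\|x_0\|\,\|g\|.\tag{1}$$

### 4.2 Key Properties

**Property 1 (Descent).** We have $\Delta_k\ge0$ and $0<F_k\le\mathcal L_k\le F_k+C\Delta_k$. Moreover,
$$|s_k-s_{k-1}|\le C\sqrt{\Delta_k}/r_k,\qquad |r_k-r_{k-1}|\le C\sqrt{\Delta_k}/(1+s_k).\tag{2}$$

**Property 2 (Gradient Bounds).** For some $D\in\partial f(MW)$,
$$\|\mu E+gv^T\|\le C(1+s)\sqrt\Delta,\quad \|Z^Tg\|\le Cr\sqrt\Delta,\quad \|M^T(D\circ E)\|\le C\sqrt\Delta,\tag{3}$$
$$|\langle E,\Phi\rangle|\le Cr\sqrt\Delta,\qquad \|E\|^2\le C\omega\sqrt\Delta.\tag{4}$$

When $\mathcal L_k\to0$, define
$$t=\ell^{-1}(\mathcal L)=\log(1/\mathcal L)+o(1),\qquad \Gamma=\frac{s^2\mathcal L}{\mu t^2},\qquad \Xi=\mu\|E\|^2+\langle g,\zeta\rangle .$$
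The *normalized network* has weights $\hat W=sW/t$ and $\hat v=v/s$. Its output $\hat h=h/t$ gives the same predictions as $h$.

**Property 3 (Balance).** Suppose that $\mathcal L_k\to0$ and the data are non-separable. Put $\kappa=1/(4m+4)$. For large $k$,
$$\tfrac12\le J(\hat h)\le\Gamma,\qquad s\ge ct/\sqrt{\mathcal L},\tag{5}$$
$$R(A\zeta)\le C\mathcal L/t+C\sqrt\Delta,\qquad \mathcal L_{k-1}\le C\omega\sqrt\Delta,\tag{6}$$
$$|\langle g,h\rangle|+|\Xi|\le C\mathcal L^\kappa\omega\sqrt\Delta.\tag{7}$$

The first theorem describes the limit of the objective.

**Theorem 1 (Global Convergence).** From any initialization, $\mathcal L_k\to0$ or $v^k\to0$. In case (II), and in case (I) with overlapping data,
$$\lim_k\mathcal L_k\in\{0,\ n\log2\}.$$
If the limit is zero, the iterates have no limit point.

In these two cases, a single iterate with $\mathcal L_k<n\log2$ therefore forces $\mathcal L_k\to0$. The main theorem describes the resulting network.

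**Theorem 2 (Implicit Bias).** Suppose that $\mathcal L_k\to0$ and the data are non-separable.

(a) We have $\limsup J(\hat h^k)\le\limsup\Gamma_k\le J(0)$. Along a set $\mathcal K$ of iterations of density one,
$$M^T\big(D\circ(\nabla J(\hat h)\hat v^T)\big)\to0,\qquad \langle\nabla J(\hat h),\hat h\rangle\to0,$$
where $D\in\partial f(M\hat W)$. These are the first-layer subgradient and the radial derivative of Problem 3 at the normalized network.

(b) If $f$ is the identity, the distance from $\hat h^k$ to the set of optimal outputs of Problem 3 tends to zero along the whole sequence.

*Proof.* We consider only large $k$.

**Step 1: iterations with a large decrease.** Put
$$q_k=\omega_k\sqrt{\Delta_k}/\mathcal L_{k-1},\qquad \lambda_k=\log(\mathcal L_{k-1}/\mathcal L_k)\ge\Delta_k/\mathcal L_{k-1}.$$
By (6), $q_k\ge c$. Since $s_k\to\infty$ by (5), inequality (2) gives
$$\Big|\log\frac{s_k}{s_{k-1}}\Big|+\Big|\log\frac{\omega_k}{\omega_{k-1}}\Big|\le C\frac{\sqrt{\Delta_k}}{\omega_k}\le C\frac{\lambda_k}{q_k}.\tag{8}$$
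Let $\mathcal K=\{k:q_k\le t_k\}$. The sequence $t_k$ is nondecreasing and unbounded, so for $k\notin\mathcal K$,
$$\log(\Gamma_k/\Gamma_{k-1})\le(C/t_k-1)\lambda_k\le-\lambda_k/2 .$$
We have $\Gamma_k\ge\frac12$ and $\sum\lambda_k=\infty$. Hence $\mathcal K$ is infinite and
$$\limsup_k\Gamma_k=\limsup_{k\in\mathcal K}\Gamma_k.\tag{9}$$

**Step 2: a dual certificate on $\mathcal K$.** Let $k\in\mathcal K$. By (5), $\sqrt\Delta\le C\sqrt{\mathcal L_k}\,\mathcal L_{k-1}$, so $\mathcal L_{k-1}\sim\mathcal L_k$. Thus $\omega\sqrt\Delta\le2t\mathcal L$ and $\sqrt\Delta=O(\mathcal L^{3/2})$. Property 1 and (3), (6), (7) now give
$$\mu\|E\|^2\sim2\mathcal L,\quad \|\mu E+gv^T\|=o(\sqrt{\mathcal L}),\quad \langle\gamma,B\zeta\rangle\sim2\mathcal L,\quad \langle g,h\rangle=o(\mathcal L).\tag{10}$$
Every entry of $B\zeta$ is at least $t$, because $R(A\zeta)\le\mathcal L$. An entry $x>t+2\log t$ contributes at most $xe^{-x}=O(\mathcal L/t)$ to $\langle\gamma,B\zeta\rangle$. All other entries are $t(1+o(1))$. Therefore $t\|\gamma\|_1\sim2\mathcal L$.

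Put $\hat\gamma=s^2\gamma/(\mu t)$ and $\xi=B^T\hat\gamma=-s^2g/(\mu t)$. Then
$$\|\hat\gamma\|_1\sim2\Gamma,\qquad \|\xi\|^2\sim2\Gamma .$$
By (1), $\|\hat\gamma\|_1\le\|x_0\|\|\xi\|$. It follows that $\Gamma\le\frac12\|x_0\|^2+o(1)=J(0)+o(1)$. With (5) and (9), this proves the first claim. In particular, $\Gamma_k\asymp1$ along the whole sequence.

**Step 3: stationarity.** For any $h'\in\mathbb R^N$, let $x=\Pi_{\mathcal P}h'$. Then $\langle\xi,x\rangle\ge\|\hat\gamma\|_1$. Expanding $\|x-h'-\xi\|^2$ gives, along $\mathcal K$ and uniformly in $h'$,
$$J(h')\ge\Gamma-\langle\xi,h'\rangle+\tfrac12\|\nabla J(h')+\xi\|^2-o(1).\tag{11}$$
By (10), $\langle\xi,\hat h\rangle=-\Gamma\langle g,h\rangle/\mathcal L\to0$. Taking $h'=\hat h$ and using (5), we obtain $\nabla J(\hat h)+\xi\to0$. Since $s/t\asymp\mathcal L^{-1/2}$, equations (10) and (3) also give
$$\tfrac stE-\xi\hat v^T\to0,\qquad M^T\big(D\circ\tfrac stE\big)\to0.\tag{12}$$
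This proves the first limit in (a).

For the second, apply (11) to $h'=(1\pm\epsilon)\hat h$ with fixed $\epsilon\in(0,1)$. This gives $J((1\pm\epsilon)\hat h)\ge J(\hat h)-o(1)$. Let $x=\Pi_{\mathcal P}\hat h$. The optimality conditions for this projection give $x-\hat h=B^T\gamma'$, where $\gamma'\ge0$ and $\langle\gamma',Bx\rangle=\|\gamma'\|_1$. We must show that $\langle x-\hat h,\hat h\rangle\to0$ even if $\hat h$ is unbounded.

Put $\hat\zeta=\zeta/t$. By (12), $\hat\zeta-\hat h-\xi\to0$, so $\hat\zeta-x\to0$. Step 2 gives $\langle\hat\gamma,B\hat\zeta-\mathbf1\rangle\to0$, and hence $\langle\hat\gamma,Bx-\mathbf1\rangle\to0$. Hoffman's bound [16] states that the distance from a point to a nonempty polyhedron is at most a constant times its constraint violation, with a constant depending only on the constraint matrix. Applied at the origin, it provides $x'$ with $\mathbf1\le Bx'\le Bx$ and $\|x'\|\le C$. Therefore
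$$\|\gamma'\|_1=\langle x-\hat h,x'\rangle=\langle\xi,x'\rangle+o(1)=\|\hat\gamma\|_1+o(1)=\|x-\hat h\|^2+o(1).$$
So $\langle x-\hat h,\hat h\rangle=\|\gamma'\|_1-\|x-\hat h\|^2\to0$, as required.

**Step 4: density.** Let $j<k$ be the last index with $s_j\le s_k/2$. Then $j\to\infty$, and $s_j\ge s_k/3$ by (2). Since $\Gamma\asymp1$ and $t_j\le t_k$, we have $\mathcal L_j\le C\mathcal L_k$. By (8), $\omega_i\asymp\omega_k$ for $j\le i\le k$. The Cauchy–Schwarz inequality gives
$$\log2\le C\sum_{j<i\le k}\sqrt{\Delta_i}/\omega_k\le C\sqrt{k\mathcal L_k}/\omega_k .$$
Thus
$$\omega_k^2\le Ck\mathcal L_k,\tag{13}$$
and so $q_k^2\le Ck\lambda_k$. The $\lambda_k$ are the increments of $\log(1/\mathcal L_k)\sim t_k$. Hence $\sum_{k\notin\mathcal K}1/k\le C\sum\lambda_k/t_k^2<\infty$, and $\mathcal K$ has density one.

**Step 5: the linear case.** The outputs now form $\operatorname{range}M$, and (12) gives $M^T\xi\to0$. By (11) and (9), $\limsup\Gamma_k\le J(h')$ for every output $h'$.

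Let $e^*$ be the minimum-norm point of the polyhedron $\mathcal P-\operatorname{range}M$. The optimal value of Problem 3 is $\frac12\|e^*\|^2$. The vector $e^k=\hat\zeta^k-\hat h^k$ lies in this polyhedron and satisfies $\frac12\|e^k\|^2\le\Gamma_k$, so $e^k\to e^*$. The nonempty set $\{h\in\operatorname{range}M:B(h+e^*)\ge\mathbf1\}$ consists of optimal outputs, and $\hat h^k$ violates its constraints by $o(1)$. Hoffman's bound finishes the proof. ∎

**Theorem 3 (Convergence Rate).** Under the hypotheses of Theorem 2, for large $k$,
$$c\log k/\sqrt k\le\mathcal L_k\le Ck^{-c}.$$
If the data overlap, then
$$\mathcal L_k\asymp\frac{\log k}{\sqrt k},\qquad \|v^k\|\asymp k^{1/4}\sqrt{\log k},\qquad t_k\sim\tfrac12\log k .$$
If moreover $\limsup J(\hat h^k)<J(0)$, the true risk diverges: $R(Ah^k)\asymp\log k$.

### 4.3 The MLP Problem

The vanishing objective is not specific to two layers. Consider the MLP algorithm of [1] with ReLU, softmax cross-entropy $R$ and no regularizer. Samples are columns of the input $a_0$. With $p_l=W_la_{l-1}+b_l\mathbf1^T$,
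$$\mathcal L=R(z_L)+\tfrac\nu2\sum_{l<L}\big(\|z_l-p_l\|^2+\|a_l-f(z_l)\|^2\big)+\langle u,z_L-p_L\rangle+\tfrac\rho2\|z_L-p_L\|^2 .$$
The backward sweep updates $a_l,z_l,b_l,W_l$ for $l=L,\dots,1$, omitting $a_L$. The forward sweep reverses this order, and the dual update follows. The blocks $z_l$ and $b_l$ are minimized exactly. The blocks $W_l$ and $a_l$ take accepted gradient steps with $\tau\asymp1+\|a_{l-1}\|^2$ and $\tau\asymp1+\|W_{l+1}\|^2$, respectively. We take $\rho>2H$, now with $H=1/2$.

**Theorem 4 (Deep Networks).** For any data, widths, depth $L\ge2$ and initialization, either $\mathcal L_k\to0$ or the output layer degenerates:
$$\liminf_k\ \min\{\|(W_L^k)^Tx\|:x\perp\mathbf1,\ \|x\|=1\}=0 .$$

## 5 An Example on GCN Models

### 5.1 Setup

Fix $p\ge3$. A *barbell* consists of two $p$-cliques $Q,Q'$ and one edge joining $i_0\in Q$ to $j_0\in Q'$. Take two disjoint barbells. The true class is $+1$ on the first and $-1$ on the second, and each node's only feature is its true class. In each barbell, the nodes of $Q$ are labeled, and only the label of $i_0$ is wrong. Thus two of the $n=2p$ labels are wrong. Let $m\ge2$.

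### 5.2 Results

**Theorem 5 (Reversed Predictions).** Every minimizer of Problem 1 assigns all $4p$ nodes their true class. Now fix any $\mu>0$, and suppose that $\mathcal L_k<n\log2$ for some $k$.

(a) If $f$ is the identity, every sufficiently late network misclassifies all nodes.

(b) If $f$ is ReLU and the $W$-subproblem is minimized exactly, every sufficiently late network misclassifies an entire barbell.

In both cases $\mathcal L_k\asymp\log k/\sqrt k$, while the true risk is $\Theta(\log k)$.

The hypothesis holds if dlADMM starts at a minimizer of Problem 1, with $Z=\Phi$, $z=AZv$ and $u=-\nabla R(z)$.

*Proof.* Work first on one barbell, and put $\vartheta=\sqrt{p/(p+1)}$. The rows of $A$ indexed by $Q\setminus\{i_0\}$ all equal a vector $\psi$. It is supported on $Q$, where its entries are at least $1/(p+1)$. Row $i_0$ is $\vartheta\psi+\mathbf e_{j_0}/(p+1)$. The vector $\phi=A\mathbf1$ has a common value in $(1,1+1/p)$ at $i_0$ and $j_0$, and values in $(1-1/p,1)$ elsewhere.

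Every output has the form $(\beta_1\phi,-\beta_2\phi)$, with $\beta_1=\beta_2$ in the linear case. Barbell $i$ is entirely correct if $\beta_i>0$ and entirely wrong if $\beta_i<0$. Each barbell contains both labels, so the data overlap.

The risk of one barbell is convex and coercive in $\beta$. Its derivative at zero is
$$-\tfrac12\Big[(p-1-\vartheta)\langle\psi,\phi\rangle-\frac{\phi_{j_0}}{p+1}\Big]\le-\tfrac12\Big[(p-2)\Big(1-\frac1p\Big)^2-\frac1p\Big]<0 .$$
So its minimizer is positive. Two neurons can realize this value on both barbells, which proves the first claim.

We have $\mathcal P=\mathcal P_1\times(-\mathcal P_1)$, where
$$\mathcal P_1=\{x:\langle\psi,x\rangle\ge1,\ \ \vartheta\langle\psi,x\rangle+x_{j_0}/(p+1)\le-1\}.$$
Since $\psi\perp\mathbf e_{j_0}$, its minimum-norm point is $x_1=\psi/\|\psi\|^2-(1+\vartheta)(p+1)\mathbf e_{j_0}$. Using $\|\psi\|_1\le(p+1)\|\psi\|^2$, we get
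$$\langle x_1,\phi\rangle\le-\vartheta(p+1)\phi_{j_0}<0 .$$
Hence $J=J_1(\beta_1)+J_1(\beta_2)$, where $J_1$ is convex and $J_1'(0)=-\langle x_1,\phi\rangle>0$. Any output with $J<J(0)$ therefore has a negative $\beta_i$. By Theorem 1, $\mathcal L_k\to0$. By (5) and Theorem 3, it remains to show that $\limsup\Gamma_k<J(0)$.

In case (a), this follows from Step 5 above, since $J_1'(0)\ne0$.

In case (b), suppose it fails. By (9), $\Gamma_k\to J(0)$ along a subsequence of $\mathcal K$. Then (11) with $h'=0$ gives $\xi\to(x_1,-x_1)$. Choose a neuron $j$ with $|\hat v_j|\ge m^{-1/2}$. By (12) and $Z-\bar Z=O(\sqrt\Delta)$,
$$\tfrac st(\bar Z_j-\Phi_j)=\hat v_j(x_1,-x_1)+o(1).$$
So $\bar Z_j-\Phi_j$ has nonzero inner products of opposite signs with $(\phi,0)$ and $(0,\phi)$. However, $\Phi_j$ is a nearest point to $\bar Z_j$ on the union of the rays through these two vectors. If $\Phi_j\ne0$, one inner product vanishes. If $\Phi_j=0$, both are nonpositive. This is a contradiction. ∎

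The wrongly labeled node differs from its labeled neighbors only through the edge to $j_0$. Fitting its label requires a violation of order $p$ at $j_0$, and this outweighs the $p-1$ correct labels.

## 6 Conclusion

On non-separable data, unregularized dlADMM can drive its objective to zero while its weights optimize a graph squared hinge loss. Convergence of the objective and the residual therefore does not certify the returned network.

The description of the classifier is asymptotic and covers two layers and two classes. For ReLU it gives stationarity rather than optimality, and it does not cover a single backtracked step on the nonsmooth $W$-subproblem. We make no claim about the finite runs reported in [1], whose training data may be separable.

# Supplementary Materials

## Proof of Property 1

Let $d_1,d_2$ be the two $z$-steps of iteration $k$. By strong convexity, they lower $\mathcal L$ by at least $\frac\rho2(\|d_1\|^2+\|d_2\|^2)$. The dual update raises it by
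$$\|u^k-u^{k-1}\|^2/\rho\le(2H^2/\rho)(\|d_1\|^2+\|d_2\|^2).$$
Since $\rho>2H$, the decrease $\Delta_k$ is at least $c(\|d_1\|^2+\|d_2\|^2)$ plus the decreases from the other six updates. In particular, $z-A\zeta=(u^k-u^{k-1})/\rho=O(\sqrt\Delta)$. Convexity and smoothness of $R$, together with $u=-\nabla R(z)$, give
$$\tfrac{\rho-H}2\|z-A\zeta\|^2\le\mathcal L-F\le\tfrac\rho2\|z-A\zeta\|^2 .$$
Thus $\sum\Delta_k<\infty$.

The steps in $v$ and $Z$ are consequently bounded, so $1+\|v\|$ and $1+\|Z\|$ change by bounded factors within an iteration. By Assumption 1, each $v$-step is $O(\sqrt\Delta/r)$ and each $Z$-step is $O(\sqrt\Delta/(1+s))$. This proves (2). ∎

It follows that $Zv$ moves by $O(\sqrt{\Delta_k})$ during iteration $k$. At every stage of that iteration, the vector $\tilde g=-A(u+\rho(z-AZv))$ is therefore within $C\sqrt{\Delta_k}$ of both $g^{k-1}$ and $g^k$. The block gradients at that stage are
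$$\nabla_v\mathcal L=Z^T\tilde g,\qquad \nabla_Z\mathcal L=\mu(Z-\Phi)+\tilde gv^T.\tag{14}$$
Note also that $g$ and $E$ are bounded, so $\|\Phi\|\le Cr$.

## Proof of Property 2

The gradient in an accepted step has norm at most $\sqrt{2\tau\Delta}$. Applying this to the forward steps in (14) gives the first two bounds in (3). The third follows from the forward $W$-step in case (I), and from $Z-\bar Z=O(\sqrt\Delta)$ in case (II).

For column $j$, define the subspace
$$V_j=\{D_j\circ Mw:\ (Mw)_i=0\text{ whenever }(MW_j)_i=0\}.$$
It contains $\Phi_j$. On the indicated vectors $w$, the map $w\mapsto D_j\circ Mw$ depends only on the sign pattern of $MW_j$. There are finitely many patterns, so every $x\in V_j$ has a preimage of norm at most $C\|x\|$. Hence
$$\|\Pi_{V_j}x\|\le C\|M^T(D_j\circ x)\|\quad\text{for all }x\in\mathbb R^N.\tag{15}$$
Taking $x=E_j$ proves the first bound in (4). The second follows from the rescaling identity
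$$\mu\|E\|^2=\langle\mu E+gv^T,Z\rangle-\langle Z^Tg,v\rangle-\mu\langle E,\Phi\rangle.\qquad∎$$

## Proof of Property 3

Since $\zeta/t\in\mathcal P$, we have $J(\hat h)\le\|Ev\|^2/(2t^2)\le\Gamma$. Some margin of $\hat h$ is nonpositive, and the rows of $B$ have norm at most one. So $J(\hat h)\ge\frac12$, which proves (5).

All entries of $B\zeta$ are positive. Hence (1), (3) and (5) give
$$R(A\zeta)\le2\|\gamma\|_1\le C\|g\|\le C\sqrt{\mathcal L}/s+C\sqrt\Delta\le C\mathcal L/t+C\sqrt\Delta .$$
With (4) and Property 1, this yields $\mathcal L\le C\mathcal L/t+C\omega\sqrt\Delta$. Absorbing the first term on the right proves (6).

For (7), put $\eta=\mathcal L^\kappa$. One of the $m+1$ intervals $(\eta^{l+1},\eta^l]$, $0\le l\le m$, contains none of the $m$ numbers $|v_j|/s$. Fix such an $l$. Call neuron $j$ *heavy* if $|v_j|/s>\eta^l$, and *light* otherwise. Write $h=h_1+h_2$, where $h_1$ comes from the heavy neurons and $h_2$ from the light ones.

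For the light neurons, $\|h_2\|\le C\eta^{l+1}\omega$. By (3) and (4),
$$|\langle g,h_2\rangle|\le C\eta s\big(\|Z^Tg\|+\|g\|\|E\|\big)\le C\eta\omega\sqrt\Delta .$$

For a heavy neuron, (3) gives $\|M^T(D_j\circ g)\|\le C\eta^{-l}\sqrt\Delta$. Let $V$ be the sum of the spaces $V_j$ of the heavy neurons. Only finitely many collections of spaces occur, so (15) gives $\|\Pi_Vg\|\le C\eta^{-l}\sqrt\Delta$.

We now replace $h_1$ by a shorter vector with the same relevant margins. Put $T=\eta^{m+1}\omega=\mathcal L^{1/4}\omega$ and $I=\{i:(B\zeta)_i\le T\}$. Since $h_1=\zeta-h_2-Ev$ and $\|Ev\|\le CT$, we have $\|B_Ih_1\|\le C\eta^{l+1}\omega$. There are finitely many pairs $(V,I)$. Hence some $h'\in V$ satisfies $B_Ih'=B_Ih_1$ and $\|h'\|\le C\eta^{l+1}\omega$. Then
$$|\langle g,h'\rangle|\le C\eta\omega\sqrt\Delta .$$
Outside $I$ we have $\gamma_i\le e^{-T}$, and $T\ge c\mathcal L^{-1/4}$ by (5). Therefore, using (6),
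$$|\langle g,h_1-h'\rangle|\le C\omega e^{-T}=C\mathcal L^{-1/4}Te^{-T}\le C\mathcal L^2\le C\eta\omega\sqrt\Delta .$$
This bounds $\langle g,h\rangle$. Finally, $\Xi-\langle g,h\rangle=\langle\mu E+gv^T,E\rangle=O(\sqrt{\mathcal L}\,\omega\sqrt\Delta)$. ∎

## Proof of Theorem 1

If $\mathcal L_k\to0$, there is no limit point, because $F$ is continuous and positive. Assume from now on that $\mathcal L_\infty=\lim\mathcal L_k>0$.

Fix $\epsilon>0$. We claim that $\omega\sqrt\Delta\ge c_\epsilon>0$ for all large $k$ with $s_k\ge\epsilon$. Otherwise, along a subsequence, (4) gives $E\to0$, then (3) gives $g\to0$, and (1) gives $R(A\zeta)\to0$. This contradicts $\mathcal L_\infty>0$.

By (2), $|\omega_k-\omega_{k-1}|\le C\sqrt{\Delta_k}$, so $\omega_k^2\le Ck$. Since $\sum\Delta_k<\infty$, the claim forces $s_k<\epsilon$ infinitely often. When $s_k\ge\epsilon$, the increment of $\log(1+s_k)$ is at most $C\sqrt{\Delta_k}/\omega_k\le C\Delta_k/c_\epsilon$, which is summable. Thus $\limsup s_k\le\epsilon$, and so $v^k\to0$.

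By (3), $E\to0$. Hence $R(A\zeta)\to\mathcal L_\infty$, and $\|g\|\ge c$ by (1). If $r_k$ is bounded, then $\zeta\to0$ and $\mathcal L_\infty=n\log2$. We use this in both cases.

**Case (II).** Put $\chi(Y)=\langle Y-\Phi^k,\Phi^k\rangle$ and $\delta=\sqrt{\Delta_k+\Delta_{k+1}}$. Stationarity gives $\chi(\bar Z^k)=0$. The two $Z$-steps from $\bar Z^k$ to $\bar Z^{k+1}$ both use $\Phi^k$. By (14), each changes $\chi$ to
$$(1-\mu/\tau)\chi-\langle\Phi^T\tilde g,\tilde v\rangle/\tau,$$
where $\tilde v=v+O(\delta/r)$ is the current output weight. A nonzero accepted step has $\tau\ge\mu$, by strong convexity in $Z$. By (3), $\Phi^T\tilde g=\|g\|^2v/\mu+O(r\delta)$. Therefore
$$\langle\Phi^T\tilde g,\tilde v\rangle\ge cs^2-Csr\delta-C\delta^2\ge-Cr^2\delta^2,$$
and so $\chi(\bar Z^{k+1})\le Cr^2\delta^2$. Stationarity at iteration $k+1$ gives
$$\|\Phi^{k+1}\|^2=\|\Phi^k\|^2+2\chi(\bar Z^{k+1})+\|\bar Z^{k+1}-\Phi^k\|^2-\|\bar Z^{k+1}-\Phi^{k+1}\|^2 .$$
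The last difference is at most $2\Delta_{k+1}/\mu$. So $1+\|\Phi^k\|^2$ grows by a factor of at most $1+C(\Delta_k+\Delta_{k+1})$ per iteration, and $r_k$ is bounded.

**Case (I) with overlapping data.** Suppose that $\mathcal L_\infty\ne n\log2$, so that $sr\ge\|\zeta\|\ge c$ for large $k$. On $\operatorname{range}M$, the matrix $B$ is injective and $R(Ah)$ is coercive. Let $h^*$ be the minimizer and $R_*$ the minimum. Since $h-\zeta\to0$, the outputs are bounded and $\mathcal L_\infty\ge R_*$.

Let $\Pi$ be the projection onto $\operatorname{range}M$. Strong convexity of $\ell$ on bounded sets gives, for large $k$,
$$\begin{aligned}F-R_*&\le\langle\Pi g,h-h^*\rangle-c\|h-h^*\|^2+\langle\mu E+gv^T,E\rangle-(\tfrac\mu2-Cs^2)\|E\|^2\\&\le C\|\Pi g\|^2+C\Delta .\end{aligned}$$
By (3), $\|\Pi g\|\le C\sqrt\Delta/s\le Cr\sqrt\Delta$. Thus $\mathcal L_{k-1}-\mathcal L_\infty\le C\omega^2\Delta$, and
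$$\sqrt{\Delta_k}/\omega_k\le C\big(\sqrt{\mathcal L_{k-1}-\mathcal L_\infty}-\sqrt{\mathcal L_k-\mathcal L_\infty}\big).$$
By (2), $\log r_k$ is bounded. Hence $\mathcal L_\infty=n\log2$, a contradiction. ∎

## Proof of Theorem 3

By (5) and (13), $\mathcal L_k/t_k\ge c/\sqrt k$. This gives the lower bound, since either $\mathcal L_k\ge k^{-1/4}$ or $t_k\ge c\log k$.

Summing (8) gives $\omega_k\le C\omega_{k-1}\le C\mathcal L_{k-1}^{-C}$. By (6), $\Delta_k\ge c\mathcal L_{k-1}^{1+C'}$ for some $C'>0$. So the integral of $x^{-1-C'}$ over each interval $[\mathcal L_k,\mathcal L_{k-1}]$ is at least $c$. Summing gives $\mathcal L_k\le Ck^{-1/C'}$, and hence $t_k\asymp\log k$.

Now let the data overlap. The outputs form a finite union of polyhedral cones, which is closed. By compactness, every output satisfies
$$\min_i(Bh)_i\le-c\|h\|.\tag{16}$$
Since $B\zeta\ge0$ and $\|Ev\|\le Ct$, we get $\|h\|+\|\zeta\|\le Ct$.

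We next show that $r_k$ is bounded. A $Z$-step of iteration $k$ starting from $Y$ changes $\|Z\|^2$ by $-\frac2\tau\langle\nabla_Z\mathcal L,Y\rangle+O(\Delta_k)$. By (14) and (4), the inner product equals

- $\Xi_k+O\big((r_k+t_k)\sqrt{\Delta_k}\big)$ in the forward step;
- $\Xi_{k-1}+O\big(r_{k-1}\sqrt{\Delta_{k-1}}+(r_k+t_k)\sqrt{\Delta_k}\big)$ in the backward step.

Put $\varepsilon_k=\mathcal L_k^\kappa\sqrt{\Delta_k}/\omega_k$. By (5), $r+t\le C\sqrt{\mathcal L}\,\omega$. Together with (7) and Assumption 1, this gives
$$\big|\|Z^k\|^2-\|Z^{k-1}\|^2\big|\le Cr_{k-1}^2(\varepsilon_{k-1}+\varepsilon_k+\Delta_k).$$
By (6), $\varepsilon_k\le C\mathcal L_{k-1}^{\kappa-1}\Delta_k\le C(\mathcal L_{k-1}^\kappa-\mathcal L_k^\kappa)$, which is summable. Hence $r_k$ is bounded.

Consequently $\omega\asymp s\asymp t/\sqrt{\mathcal L}$, and (6) becomes $\Delta_k\ge c\mathcal L_{k-1}^3/\log^2\mathcal L_{k-1}$. Integrating $x^{-3}\log^2x$ as before gives $ck\le\mathcal L_k^{-2}\log^2\mathcal L_k$. So $\mathcal L_k\le C\log k/\sqrt k$, and the estimates for $s_k$ and $t_k$ follow.

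Finally, $\limsup J(\hat h^k)<J(0)$ keeps $\hat h^k$ away from zero. Then $\|h^k\|\asymp t_k$, and (16) gives $R(Ah^k)\asymp\log k$. ∎

## Proof of Theorem 4

Here put $\omega=\sum_l\big[(1+\|W_l\|)(1+\|a_{l-1}\|)+\|b_l\|\big]$. The proof of Property 1 applies to this sweep. It shows that $\sum\Delta_k<\infty$, that $z_L-p_L=O(\sqrt\Delta)$, and that each update moves $\omega$, $p_l$, $a_l$ and $z_L$ by $O(\sqrt\Delta)$. Thus $\omega_k^2\le Ck$, and $\delta=\omega\sqrt\Delta$ tends to zero along a subsequence.

Fix $l<L$. Pair the forward gradients for $W_l$ and $b_l$ with these variables and add. Do the same for the consecutive forward updates of $a_l$ and $W_{l+1}$, and subtract. This gives
$$\langle p_l-\bar z_l,p_l\rangle=O(\delta),\qquad \langle a_l-f(z_l),a_l\rangle=O(\delta).\tag{17}$$

The values $\bar z_l$ and $z_l$ can be far apart, because the ReLU subproblem has a discontinuous solution map. We handle this entrywise. Let $z$ minimize $(z-p)^2+(a-z_+)^2$, with minimum $G$. Put $\pi(p,a)=p_+\big(p-(a+p)_+/2\big)$. Then
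$$G=(p-z)p+(a-z_+)a,\qquad \pi\le(p-z)p\le\pi+G/2.\tag{18}$$
The equality expresses optimality under rescaling of $z$. For the inequalities, if $p\ge0$, then $z=(a+p)_+/2$ and $(p-z)p=\pi$. If $p<0$, then $\pi=0$ and either $z=p$ or $z=(a+p)/2>0$. In the latter case $a>|p|$, $G=(a+|p|)^2/2$, and $(p-z)p=|p|(a+|p|)/2\le G/2$.

The function $\pi$ is $O(\omega)$-Lipschitz on a ball of radius $C\omega$, and the inputs to the two $z_l$-updates differ by $O(\sqrt\Delta)$. Applying (18) to $\bar z_l$ and using (17) gives $\sum\pi\le C\delta$ at either input, where the sum runs over entries. Applying (18) to $z_l$ then gives $\sum G\le\frac12\sum G+C\delta$. So all penalty terms vanish along the subsequence.

The forward step for $a_{L-1}$ now gives $W_L^T\nabla R(z_L)\to0$. The columns of $\nabla R$ are orthogonal to $\mathbf1$. Unless the output layer degenerates, it follows that $\nabla R(z_L)\to0$, and hence $R(z_L)\to0$. Thus $\mathcal L_k\to0$ along the subsequence, and by monotonicity along the whole sequence. ∎
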